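\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\rank}{rank}

\title{Passing the Cell Sampling Barrier for\\ Systematic Matrix-Vector Multiplication over $\F_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A systematic data structure for an $n\times n$ matrix $M$ keeps $M$ in read-only memory and stores $r$ further bits. It answers a query by reading those bits and at most $t$ entries of $M$. For computing $u^\intercal Mv$ over $\F_2$, Chakraborty, Kamma and Larsen [STOC'18] proved $tr=\Omega(n^3/\lg n)$. Natarajan Ramamoorthy and Rashtchian [ITCS'20] proved $tr=\Omega(n^3)$ for linear data structures, and showed that any asymptotic improvement would beat the known explicit rigid sets. We obtain such an improvement. For a constant $c>0$ and all $r\le cn^2$, every systematic data structure has
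\[
t=\Omega\big(\min\{n^2,\ (n^3/r)\lg(n^2/r)\}\big),
\]
even if it is nonlinear, adaptive, and correct with probability only $1/2+2^{-cn}$ on random inputs. Over the Boolean semiring, we show that the deterministic optimum is $t=\Theta(n^3/r)$ for $n\le r\le n^2/4$. Thus the problem over $\F_2$ is asymptotically harder than the Boolean one in this model whenever $\omega(n)\le r\le o(n^2)$. Our proof flips random memory bits where cell sampling would erase them. It also gives a lower bound for every problem whose answers form a balanced code, and this bound is tight for some such problems.
\end{abstract}

\section{Introduction}
In the vector-matrix-vector problem we preprocess an $n\times n$ matrix $M$, and must then compute $u^\intercal Mv$ for query vectors $u$ and $v$. Over the Boolean semiring, this is the form in which the Online Matrix-Vector conjecture of Henzinger et al.~\cite{HKNS15} is usually applied. Larsen and Williams~\cite{LW17} found that $\tilde O(n^{3/2})$ probes suffice for the Boolean problem when computation is free. Their data structure is \emph{systematic}: it leaves $M$ untouched and adds a short string, whose length $r$ is called the \emph{redundancy}.

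Chakraborty, Kamma and Larsen~\cite{CKL18} studied the trade-off between $r$ and the number $t$ of entries probed. For Boolean $Mv$ they proved $tr=\Omega(n^3)$, and nearly matched it at $r\approx n^{3/2}$. For $u^\intercal Mv$ over $\F_2$ they proved $tr=\Omega(n^3/\lg n)$. For Boolean $u^\intercal Mv$ they obtained only $t=\Omega(n/\lg n)$.

The Boolean data structures work by recording large all-zero submatrices, which a random matrix over $\F_2$ does not have. One therefore expects $\F_2$ to be harder. Yet the lower bounds over $\F_2$ did not exceed the Boolean \emph{upper} bound, and the reason is a general limitation of the proof method.

\paragraph{The Cell Sampling Barrier.}
Consider a problem with $N$ input bits, $m$ queries and one-bit answers. A cell sampling argument~\cite{Sie04,Lar12} erases each input bit with probability $p$, and recovers the erased bits from the redundancy and the queries that avoid them. This is a contradiction once $pN$ exceeds $r$. A query avoids the erased bits with probability about $e^{-pt}$, so the argument needs $pt\lesssim\lg m$. It therefore stops at
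\begin{equation}\label{eq:barrier}
t=\Omega\Big(\frac Nr\lg m\Big).
\end{equation}
For $u^\intercal Mv$ we have $N=n^2$ and $\lg m=2n$, so \eqref{eq:barrier} reads $tr=\Omega(n^3)$. See~\cite{GM07,GHLPY26} for other lower bounds on systematic data structures. Korten, Pitassi and Impagliazzo~\cite{KPI25} improved on cell sampling in a different regime, with few probes and large space.

\paragraph{Rigidity.}
The barrier is present even for linear data structures. Natarajan Ramamoorthy and Rashtchian~\cite{NR20} showed that a lower bound for systematic linear data structures is equivalent to \emph{rigidity} of the query set: for every $r$-dimensional subspace, some query is far from it in Hamming distance. They proved $tr=\Omega(n^3)$ for $u^\intercal Mv$ in that model. They also pointed out that any explicit bound of $\omega((N/r)\lg m)$ would improve on the rigid sets of Alon, Panigrahy and Yekhanin~\cite{APY09}. For explicit $N\times N$ matrices, the corresponding classical bound says that $\Omega((N^2/r)\lg(N/r))$ entries must change to bring the rank down to $r$~\cite{Fri93,SSS97}.

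The closest improvement we recall is a preprint of Alman~\cite{Alm26}, which we cite from memory. It shows that over $\F_3$, a constant fraction of the entries of the Walsh--Hadamard matrix must change to reach rank $c\lg^2N$. That is a statement about linear data structures, whereas our lower bounds allow arbitrary preprocessing and adaptive probes.

\subsection{Our Results}
Our main result exceeds \eqref{eq:barrier} by a factor of $\lg(N/r)$. Throughout, the redundant bits of a systematic data structure may be read for free, and $t$ is the worst-case number of entries probed.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all large $n$ and $1\le r\le cn^2$. Suppose a systematic data structure with redundancy $r$ probes at most $t$ entries of $M\in\F_2^{n\times n}$, and returns $u^\intercal Mv$ with probability at least $1/2+2^{-cn}$ over uniform $M,u,v$ and its own coins. Then
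\[
t\ \ge\ c\cdot\min\Big\{n^2,\ \frac{n^3}{r}\lg\frac{n^2}{r}\Big\}.
\]
\end{theorem}

The same bound follows for computing $Mv$. In particular, a constant fraction of $M$ must be read even when $r=n\lg n$. Theorem~\ref{thm:main} is the asymptotic improvement asked about in~\cite{NR20}. Indeed, if every matrix $uv^\intercal$ is within distance $t$ of a subspace of dimension $r$, then storing the inner products of $M$ with a basis of that subspace gives a data structure with $t$ probes. So the rank-one matrices form an explicit rigid set with the parameters of Theorem~\ref{thm:main}.

Over the Boolean semiring the extra factor is absent.

\begin{theorem}\label{thm:bool}
For $n\le r\le n^2/4$, the least $t$ achieved by a deterministic systematic data structure with redundancy $r$ for Boolean $u^\intercal Mv$ is $\Theta(n^3/r)$. Moreover, for $n\le\tau\le n^2$, Boolean $Mv$ has a deterministic systematic data structure with $t\le3\tau$ and $r=O((n^3/\tau)\lg(2n^2/\tau))$.
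\end{theorem}

The upper bounds follow the greedy construction of~\cite{LW17}. The lower bound closes the polynomial gap that~\cite{CKL18} left for deterministic data structures. Together, the two theorems separate $\F_2$ from the Boolean semiring. For $u^\intercal Mv$ the gap is a factor $\Omega(\lg n)$ whenever $n\lg n\le r\le n^{2-\Omega(1)}$. For $Mv$ with $r=O(n\lg n)$, the Boolean problem can be solved with $O(n^2\lg\lg n/\lg n)$ probes, while $\F_2$ requires $\Omega(n^2)$.

The method is not specific to matrices. Call a problem with $\pm1$ answers \emph{$\varepsilon$-balanced} if, for any two distinct inputs, the product of their answers has mean at most $\varepsilon$ in absolute value over a random query. The \emph{advantage} of a data structure is its success probability minus its failure probability, on a uniform input and query.

\begin{theorem}\label{thm:balanced}
Let $J,t$ be integers with $1\le J\le t\le N/1536$, and consider a $2^{-8J-3}$-balanced problem on $N$-bit inputs. Every data structure, systematic or not, that uses $N+r$ bits, probes at most $t$ bits and has advantage at least $2^{-J}$ satisfies
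\[
r\ \ge\ \frac{JN}{128\,t}\,\lg\frac{32t}{J}.
\]
For systematic data structures, the redundant bits may be read for free, and balance is needed only for pairs of inputs at Hamming distance at most $JN/t$. For all such $N,J,t$, some $2^{-8J-3}$-balanced problem attains the bound up to a constant factor.
\end{theorem}

Explicit small-bias codes allow $J=\Theta(\lg m)$, so this again exceeds \eqref{eq:barrier}. We record one consequence for matrices. In view of~\cite{Alm26} and possible follow-up work, we claim no priority for it.

\begin{corollary}\label{cor:rigid}
Fix $0<\delta<1$. There are $N\times N$ matrices over $\F_2$, constructible in polynomial time, such that for every $1\le r\le N^{1-\delta}$, reducing the rank to $r$ requires changing $\Omega(\min\{N^2,(N^2/r)\lg^2N\})$ entries.
\end{corollary}

Finally, Theorem~\ref{thm:main} cannot be strengthened to give $t=\Omega(n^2)$ for all $r=o(n^2)$.

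\begin{theorem}\label{thm:upper}
For every integer $2\le k\le\lg\lg n$, computing $Mv$ over $\F_2$ has a deterministic systematic data structure with $t=O(n^2/k)$ and $r=O(kn^2/\lg\lg n)$.
\end{theorem}

Our gain over \eqref{eq:barrier} is logarithmic, and a polynomial gap remains between Theorems~\ref{thm:main} and~\ref{thm:upper}. We also do not resolve the broader question raised in~\cite{CKL18}, namely the cell probe complexity of Boolean $Mv$ when space is plentiful.

\section{Preliminaries}
\paragraph*{Notations.}
Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. We write $|x|$ for the number of ones in a vector or matrix $x$. The distribution of a string of independent bits, each equal to one with probability $p$, is denoted by $\mu_p$.

\paragraph*{Data Structures.}
A problem is a family of functions $\chi_q:\{0,1\}^N\to\{\pm1\}$, indexed by queries $q\in\cQ$. A data structure maps an input $x$ to a string $R(x)$ of fixed length $r_0$ and a memory $C(x)\in\{0,1\}^s$, where $s\ge N$. Its redundancy is $r=r_0+s-N$. It is systematic if $C(x)=x$.

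For each query $q$ and each $\rho\in\{0,1\}^{r_0}$ there is a decision tree $T_{q,\rho}$ of depth at most $t$, which reads memory bits and outputs $\pm1$. The advantage is
\[
\E_{x,q}\big[\chi_q(x)\,T_{q,R(x)}(C(x))\big],
\]
with $x$ and $q$ uniform. We may fix the coins of a randomized data structure without decreasing its advantage, so we consider only deterministic ones.

\paragraph*{Standard Bounds.}
If $X$ is binomial with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\mu$. A set of size $K$ has at most $(eK/b)^b$ subsets of size at most $b$, for real $0<b\le K$. The function $p\lg(1/p)$ is increasing on $(0,1/e)$. We also use the Johnson bound, where $\langle f,g\rangle=\E_q[f(q)g(q)]$.

\begin{lemma}\label{lem:johnson}
Let $z,f_1,\dots,f_K:\cQ\to\{\pm1\}$ and $\eta>0$. If $|\langle f_a,z\rangle|\ge\eta$ for all $a$, and $|\langle f_a,f_b\rangle|\le\eta^2/2$ for all $a\ne b$, then $K\le2/\eta^2$.
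\end{lemma}
\begin{proof}
Choose signs so that $f=\sum_a\pm f_a$ has $\langle f,z\rangle\ge K\eta$. By Cauchy--Schwarz, $K^2\eta^2\le\langle f,f\rangle\le K+K^2\eta^2/2$.
\end{proof}

\section{Replacing Probes by Noise}\label{sec:noise}
This section contains the general argument. Suppose a decoder is given $R(x)$ and a copy of the memory in which each bit has been \emph{flipped} with probability $p$. Flips hide about $pN\lg(1/p)$ bits, whereas erasures hide only $pN$. This is the source of our gain.

The difficulty is that the decoder cannot tell which queries have met a flipped bit. About an $e^{-pt}$ fraction of the queries meet none and are answered as before. The remaining queries, however, might be wrong slightly more often than right, and cancel the signal exactly. We show that this cannot happen at all noise rates of a given order of magnitude.

Similar extrapolation arguments are used in trace reconstruction~\cite{DOS17,NP17}. Larsen, Weinstein and Yu~\cite{LWY18} used polynomial approximation to extract a small advantage from cell sampling.

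\paragraph{The Advantage as a Polynomial.}
Call $f$ a \emph{$t$-mixture} if
\[
f(p)=\sum_{j=0}^ta_j\binom tjp^j(1-p)^{t-j}\qquad\text{with all }|a_j|\le1.
\]
The $t$-mixtures are closed under negation and averaging.

\begin{claim}\label{clm:tree}
If $T$ is a decision tree of depth at most $t\le s$ and $y\in\{0,1\}^s$, then $p\mapsto\E_{\Delta\sim\mu_p}[T(y\oplus\Delta)]$ is a $t$-mixture.
\end{claim}
\begin{proof}
We may assume that every path reads exactly $t$ distinct bits. Label a leaf by the string $b\in\{0,1\}^t$ that records which of the successive probes disagree with $y$. This is a bijection, and leaf $b$ is reached with probability $p^{|b|}(1-p)^{t-|b|}$. Let $a_j$ be the average output over the leaves with $|b|=j$.
\end{proof}

\begin{lemma}\label{lem:extrapolate}
Let $1\le J\le t$ be integers, and let $f$ be a $t$-mixture with $|f(0)|\ge2^{-J}$. Then $|f(p)|\ge2^{-4J}$ for some $p\in[\frac J{32t},\frac J{16t}]$.
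\end{lemma}
\begin{proof}
Differentiating gives
\[
f'(p)=t\sum_{j=0}^{t-1}(a_{j+1}-a_j)\binom{t-1}jp^j(1-p)^{t-1-j},
\]
which is $2t$ times a $(t-1)$-mixture. Mixtures are bounded by 1 on $[0,1]$, so $|f^{(J)}|\le(2t)^J$ there.

Let $P$ be the polynomial of degree less than $J$ that agrees with $f$ at the points $p_j=j/(32t)$, for $J\le j\le2J-1$. The remainder formula for interpolation gives
\[
|f(0)-P(0)|\le\frac{(2t)^J}{J!}\prod_{j=J}^{2J-1}\frac j{32t}=16^{-J}\binom{2J-1}J\le\frac{4^{-J}}2.
\]
Hence $|P(0)|\ge2^{-J-1}$. By Lagrange's formula, $P(0)=\sum_j\lambda_jf(p_j)$, where
\[
|\lambda_j|=\prod_{\substack{J\le i\le2J-1\\ i\ne j}}\frac i{|i-j|}=\frac Jj\binom{2J-1}J\binom{J-1}{j-J}.
\]
So $\sum_j|\lambda_j|\le2^{2J-1}\cdot2^{J-1}\le2^{3J-1}$, and some $j$ has $|f(p_j)|\ge2^{-4J}$.
\end{proof}

\paragraph{Counting Argument.}
A small correlation with the true answers confines the input to a short list. The next lemma turns a bound on that list into a bound on the redundancy.

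\begin{lemma}\label{lem:count}
Let $1\le J\le t\le s$, and put $\eta=2^{-4J-1}$. For every data structure with advantage at least $2^{-J}$, there is a $p\in[\frac J{32t},\frac J{16t}]$ with the following property. Suppose $\cG\subseteq\{0,1\}^s$ and numbers $h,\Lambda$ satisfy:
\begin{enumerate}
\item $\mu_p(\cG)\ge1-\eta/2$;
\item $\mu_p(\Delta)\le2^{-h}$ for every $\Delta\in\cG$;
\item for every $y\in\{0,1\}^s$ and $z:\cQ\to\{\pm1\}$, at most $\Lambda$ inputs $x$ have both $C(x)\oplus y\in\cG$ and $|\E_q[\chi_q(x)z(q)]|\ge\eta$.
\end{enumerate}
Then $r\ge h-\lg\Lambda-4J-2$.
\end{lemma}
\begin{proof}
Define
\[
\gamma(x,\Delta)=\E_q\big[\chi_q(x)\,T_{q,R(x)}(C(x)\oplus\Delta)\big],\qquad f(p)=\E_{x}\,\E_{\Delta\sim\mu_p}[\gamma(x,\Delta)].
\]
The tree $T_{q,R(x)}$ does not depend on $\Delta$, so $f$ is a $t$-mixture by Claim~\ref{clm:tree}. Its value at $0$ is the advantage. Lemma~\ref{lem:extrapolate} gives a $p$ in the stated range with $\E|\gamma|\ge2^{-4J}=2\eta$. As $|\gamma|\le1$, we get $\Pr[|\gamma|\ge\eta]\ge\eta$.

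Call $(x,\Delta)$ \emph{good} if $|\gamma(x,\Delta)|\ge\eta$ and $\Delta\in\cG$. By condition~1, the good pairs have total probability at least $\eta/2$. By condition~2, each has probability at most $2^{-N-h}$.

To count them, fix $y=C(x)\oplus\Delta$ and $\rho=R(x)$, which can be done in $2^{s+r_0}$ ways. Condition~3, applied to $z(q)=T_{q,\rho}(y)$, leaves at most $\Lambda$ choices for $x$. Then $x$ and $y$ determine $\Delta$. Therefore $\eta/2\le2^{s+r_0}\Lambda\cdot2^{-N-h}=2^{r-h}\Lambda$.
\end{proof}

\section{Stronger Lower Bound on Vector-Matrix-Vector Problem over $\F_2$}\label{sec:F2}
We now prove Theorem~\ref{thm:main}. Here $N=s=n^2$ and $\chi_{u,v}(M)=(-1)^{u^\intercal Mv}$. Averaging first over $u$ shows that
\begin{equation}\label{eq:rank}
\E_{u,v}[\chi_{u,v}(M)\chi_{u,v}(M')]=\Pr_v[(M+M')v=0]=2^{-\rank(M+M')}.
\end{equation}
Thus the problem is not balanced, since matrices that differ by a low-rank matrix have correlated answers. We get around this by showing that few matrices are both sparse and of low rank.

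Assume $n$ is large, and set $\ell=\lfloor n/128\rfloor$, $J=\lfloor\ell/10\rfloor$ and $\eta=2^{-4J-1}$. Note that $8J+3\le\ell$ and $12J+5\le n$. The theorem will follow from this lemma.

\begin{lemma}\label{lem:main}
If $J\le t\le J\ell/32$, then every systematic data structure for $u^\intercal Mv$ over $\F_2$ with advantage at least $2^{-J}$ has $r\ge\frac{Jn^2}{256t}\lg\frac{32t}J$.
\end{lemma}

Fix such a data structure, and let $p$ be given by Lemma~\ref{lem:count}. The bounds on $t$ imply $1/\ell\le p\le1/16$.

\paragraph{A Family of Noise Matrices.}
Call a matrix \emph{$b$-thin} if every set of $\ell$ rows contains at most $b$ ones in total, and so does every set of $\ell$ columns. Let $\cG$ consist of the $(8p\ell n)$-thin matrices with at least $pn^2/2$ ones.

\begin{claim}\label{clm:typical}
Conditions 1 and 2 of Lemma~\ref{lem:count} hold with $h=\frac12pn^2\lg(1/p)$.
\end{claim}
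\begin{proof}
Since $p\ell\ge1$ and $pn\ge128$, a union bound over sets of rows and of columns gives
\[
1-\mu_p(\cG)\le e^{-pn^2/8}+2\cdot2^n\cdot2^{-8p\ell n}\le2^{-n}\le\eta/2.
\]
For $\Delta\in\cG$ we have $\mu_p(\Delta)\le p^{|\Delta|}\le2^{-h}$.
\end{proof}

\paragraph{Counting Thin Matrices of Low Rank.}
The next claim describes a matrix by a sparse row basis and a sparse column basis. This idea is due to Golovnev, Regev and Weinstein~\cite{GRW18}.

\begin{claim}\label{clm:thin}
There are at most $2^{2n+h/2}$ matrices that are $(16p\ell n)$-thin and have rank at most $\ell$.
\end{claim}
\begin{proof}
Let $D$ be such a matrix. Choose a set $I$ of $\ell$ rows that spans its row space, and a set $I'$ of $\ell$ columns that spans its column space.

These rows and columns determine $D$. Indeed, for each column $j$, the system $D_{I,I'}\,a=D_{I,j}$ has a solution $a$, because the columns in $I'$ span. For any solution, the vector $D_{[n],I'}\,a+D_{[n],j}$ lies in the column space and vanishes on $I$. It is therefore zero, because the rows in $I$ span.

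There are at most $2^{2n}$ choices for $I$ and $I'$. Put $b=16p\ell n\le\ell n$. The rows in $I$ can be filled in at most $(e\ell n/b)^b\le(1/p)^b$ ways, and likewise the columns in $I'$. Finally, $2b\lg(1/p)\le h/2$, since $32\ell\le n/4$.
\end{proof}

\begin{claim}\label{clm:list}
Condition 3 of Lemma~\ref{lem:count} holds with $\lg\Lambda=8J+3+2n+h/2$.
\end{claim}
\begin{proof}
Fix $y$ and $z$, and let $\mathcal L$ be the set of matrices counted in condition~3. Take a maximal subset $\mathcal L_0\subseteq\mathcal L$ whose pairwise differences have rank greater than $\ell$. By \eqref{eq:rank}, the answers of two members of $\mathcal L_0$ have correlation at most $2^{-\ell}\le\eta^2/2$. So $|\mathcal L_0|\le2/\eta^2=2^{8J+3}$, by Lemma~\ref{lem:johnson}.

By maximality, each $M\in\mathcal L$ has $\rank(M+M_0)\le\ell$ for some $M_0\in\mathcal L_0$. Moreover, $M+M_0=(M+y)+(M_0+y)$ is a sum of two members of $\cG$, and so it is $(16p\ell n)$-thin. Claim~\ref{clm:thin} bounds the number of such $M$ for each $M_0$.
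\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Lemma~\ref{lem:count} and Claims~\ref{clm:typical} and~\ref{clm:list} give
\[
r\ge h/2-2n-12J-5\ge h/2-3n.
\]
Since $pn\ge128$ and $p\le1/16$, we have $h\ge256n$. Hence $r\ge h/4=\frac18n^2p\lg(1/p)$. Now use $p\ge J/(32t)$ and the monotonicity of $p\lg(1/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_0=2^{-24}$ and $c=c_0^2$. For large $n$ we have $n/2000\le J\le n$ and $J\ell/32\ge c_0n^2$, and the advantage is at least $2^{-J}$. So Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:tradeoff}
r\ge c_0\frac{n^3}t\lg\frac{2t}n\qquad\text{whenever }n\le t\le c_0n^2.
\end{equation}
If $t>c_0n^2$, we are done. If $t<n$, then \eqref{eq:tradeoff} applies with $n$ in place of $t$ and gives $r\ge c_0n^2$, contrary to our assumption.

In the remaining case, \eqref{eq:tradeoff} first gives $t\ge c_0n^3/r$. As $r\le c_0^2n^2$, this implies $2t/n\ge\sqrt{n^2/r}$. Substituting back into \eqref{eq:tradeoff}, we get $t\ge\frac{c_0}2\cdot\frac{n^3}r\lg\frac{n^2}r$.
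\end{proof}

\subsection{Lower Bound for Balanced Problems}
For a balanced problem, the Johnson bound alone controls the list.

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Take $p$ from Lemma~\ref{lem:count}. Then $p\le1/16$ and $ps\ge JN/(32t)\ge48J$. Let
\[
\cG=\{\Delta:\ ps/2\le|\Delta|\le8ps\}.
\]
Its complement has measure at most $e^{-6J}+2^{-384J}\le2^{-4J-2}$, so condition~1 holds. Condition~2 holds with $h=\frac12ps\lg(1/p)\ge96J$. By Lemma~\ref{lem:johnson}, condition~3 holds with $\Lambda=2^{8J+3}$. In the systematic case, two inputs counted in condition~3 differ in at most $16pN\le JN/t$ positions, so balance is needed only at such distances. We conclude that
\[
r\ge h-12J-5\ge\frac h2\ge\frac N4\cdot\frac J{32t}\lg\frac{32t}J.
\]

For tightness, let $d=\lceil11JN/t\rceil$. By the Gilbert--Varshamov bound, there is a linear map $R$ with $O(\frac{JN}t\lg\frac{32t}J)$ output bits whose kernel has no nonzero vector of weight at most $d$. (If $d>N/2$, take the identity.) A query consists of a vector $a$, indices $i_1,\dots,i_t\in[N]$ and bits $b_1,\dots,b_t$. It asks for
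\[
a^\intercal Rx+\sum_{j=1}^tb_jx_{i_j}\pmod2,
\]
which can be computed from $Rx$ and $t$ probes. For $x\ne0$, the bias of this bit over a random query is $0$ if $Rx\ne0$. Otherwise it is $(1-|x|/N)^t\le e^{-11J}\le2^{-8J-3}$. By linearity, the problem is balanced.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
We use the following construction of Naor and Naor~\cite{NN93}, in which $C\ge1$ is an absolute constant. Given $N$, $k$ and $\varepsilon$, one can build in time polynomial in $N/\varepsilon$ a matrix over $\F_2$ with $N$ columns and $O(k\varepsilon^{-C}\lg N)$ rows, whose product with every nonzero vector of weight at most $k$ has bias at most $\varepsilon$.

Take $k=\lceil N^{1-\delta}\lg N\rceil$, $J=\lfloor\delta\lg N/(20C)\rfloor$ and $\varepsilon=2^{-8J-3}$. For large $N$ there are at most $N$ rows. Stack copies of this matrix to obtain between $N/2$ and $N$ rows, which will be our queries. Add zero rows to get a square matrix $A$.

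Let $t=\lfloor\min\{N/1536,\ c_\delta(N/r)\lg^2N\}\rfloor$ for a small constant $c_\delta>0$. For large $N$ we have $t\ge N^\delta$, and hence $JN/t\le k$. Suppose that $A=L+S$, with $\rank L\le r$ and $|S|\le Nt/8$. Store the inner products of $x$ with a basis of the row space of $L$. At least three quarters of the query rows of $S$ have at most $t$ ones, and those queries can be answered with $t$ probes. This gives a systematic data structure with advantage at least $1/2$. Theorem~\ref{thm:balanced} then implies $r=\Omega_\delta((N/t)\lg^2N)$, which is false if $c_\delta$ is small enough. Hence $|S|>Nt/8$.
\end{proof}

\section{Matching Bounds for Boolean Vector-Matrix-Vector Problem}\label{sec:bool}
This section proves Theorem~\ref{thm:bool}, starting with the two upper bounds.

\paragraph{Preprocessing.}
Let $\mathcal Z$ be a family of sets of zero entries of $M$, each described by $\lambda$ bits. As in~\cite{LW17}, repeatedly store a member of $\mathcal Z$ that contains at least $\tau$ entries not covered by the sets stored so far. This uses at most $\lambda n^2/\tau$ bits. At the end, every member of $\mathcal Z$ has fewer than $\tau$ uncovered entries.

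\paragraph{Answering queries.}
For $u^\intercal Mv$, let $\mathcal Z$ be the family of all-zero rectangles, so that $\lambda=2n$. If the query rectangle has at least $\tau$ uncovered entries, the answer is 1. Otherwise we probe those entries. Taking $\tau=\lceil2n^3/r\rceil$ gives $t=O(n^3/r)$.

For $Mv$, split the columns into $g=\lceil n^2/\tau\rceil$ consecutive blocks, each of size at most $2\tau/n$. Given $v$, let $b_i$ be the first block that contains a column $j$ with $M_{ij}=v_j=1$, and let $b_i=g+1$ if there is none. Let $Z(v)$ be the set of entries $(i,j)$ such that $v_j=1$ and $j$ lies in a block before $b_i$. These entries are zero, and $Z(v)$ is described by $v$ and the $b_i$ in $\lambda=O(n\lg(2n^2/\tau))$ bits.

Preprocess the family of all sets $Z(v)$. To answer a query, scan each row from left to right along the support of $v$, skipping covered entries and stopping at the first one. We probe fewer than $\tau$ entries of $Z(v)$, and at most $2\tau/n$ further entries in each row. So $t\le3\tau$.

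\subsection{Lower Bound for Deterministic Query Algorithms}
We use a hard distribution like that of~\cite{CKL18}, together with their method of decoding a largest all-zero rectangle. Their encoding names every probed entry. We instead name only the probes that land in a hidden set $F$, which we bound by an argument in the style of Bringmann and Larsen~\cite{BL13}.

\paragraph{A Family of Input Matrices.}
Let $B=\lceil4r/n\rceil\le n$, $D=\lfloor n/B\rfloor$ and $K=nB\ge4r$. Fix disjoint sets $V_1,\dots,V_B$ of $D$ columns each. They define $K$ \emph{segments} $\{i\}\times V_b$.

Let $F$ contain one uniformly random entry from each segment, independently, and let $z\in\{0,1\}^{[n]\times[B]}$ be uniform. The matrix $M(F,z)$ has the value $z_{ib}$ at the entry of $F$ in segment $\{i\}\times V_b$, and is zero elsewhere. Put $U_b=\{i:z_{ib}=0\}$. We ask the $B$ queries $(U_b,V_b)$, all of which have answer 0. Let $P$ be the set of entries they probe.

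Suppose for a contradiction that $t\le2^{-39}nD$.

\begin{claim}\label{clm:hits}
With probability at least $1/2$, we have $|P\cap F|\le K/32$.
\end{claim}
\begin{proof}
Fix $z$ and a string $\rho\in\{0,1\}^r$. Run the queries with $\rho$ in place of the redundant bits, and list the distinct entries probed in order. There are at most $T=Bt\le2^{-39}KD$ of them.

Let $j=\lceil K/32\rceil$. The answer to a probe is determined by $z$ and by whether the entry lies in $F$. So the positions in the list of the first $j$ probes to $F$ determine which entries these are. Any $j$ given entries all lie in $F$ with probability at most $D^{-j}$. Hence the probability of at least $j$ probes to $F$ is at most
\[
\binom TjD^{-j}\le\Big(\frac{eT}{jD}\Big)^j\le2^{-32j}\le2^{-K}.
\]
A union bound over $\rho$ gives $2^{r-K}\le1/2$.
\end{proof}

\paragraph{Encoding argument.}
Fix an $F$ for which at least half of the strings $z$ have $|P\cap F|\le K/32$. Encode such a $z$ by the redundant bits of $M(F,z)$, the set $P\cap F$, and the values of its entries. There are at most $2^r(32e)^{K/32}2^{K/32}\le2^{r+K/4}$ encodings.

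The decoder knows the entries in $P\cap F$, and knows that all entries outside $F$ are zero. For each $b$ and each $U\subseteq[n]$, it simulates the query $(U,V_b)$, and abandons the simulation if it needs an unknown entry. A completed simulation is a true execution, so it can return 0 only if $U\subseteq U_b$. The simulation for $U=U_b$ does complete, and it returns 0. Thus the decoder finds every $U_b$, and with them $z$.

It follows that $2^{K-1}\le2^{r+K/4}\le2^{K/2}$, which is impossible since $K\ge4$. So $t>2^{-39}nD$. Finally, $D\ge n/(2B)$ and $B\le5r/n$, which gives $t=\Omega(n^3/r)$. This completes the proof of Theorem~\ref{thm:bool}. \qed

\section{Upper Bound for Matrix-Vector Problem over $\F_2$}\label{sec:upper}
We prove Theorem~\ref{thm:upper} by applying coded caching~\cite{MN14}, in an array form close to that of Yan et al.~\cite{YCTC17}. The possible values of a short piece of $v$ play the role of the users.

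\paragraph{Preprocessing.}
Let $d=\lfloor\frac12\lg\lg n\rfloor$ and $Z=k^{2^d}$, so that $Z\le n$ for large $n$. Pad $M$ with zeros to size at most $2n\times2n$, and cut it into tiles with $Z$ rows and $d$ columns.

Index the rows of a tile by vectors $x$ over $\mathbb Z_k$ with one coordinate $x_\alpha$ for each $\alpha\in\F_2^d$. Let $e_\alpha$ denote the corresponding unit vector. Let $y_\alpha(x)$ be the inner product of row $x$ with $\alpha$. For every $x$ and every nonzero $a\in\mathbb Z_k$, store the bit
\[
R_a(x)=\sum_{\beta\in\F_2^d}y_\beta(x+ae_\beta).
\]
This takes fewer than $kZ$ bits for each tile of $dZ$ entries, so $r=O(kn^2/d)$.

\paragraph{Answering queries.}
Suppose $v$ restricts to $\alpha$ on the columns of a tile. Probe all rows $x$ of the tile with $x_\alpha=0$, which are a $1/k$ fraction of its rows. For such an $x$ and any $\beta\ne\alpha$, row $x+ae_\beta$ has also been probed. Hence $R_a(x)$ reveals $y_\alpha(x+ae_\alpha)$. Every unprobed row has the form $x+ae_\alpha$, so we learn the product of the whole tile with $\alpha$. Adding these products over the tiles gives $Mv$, with $t=O(n^2/k)$. \qed

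\begin{thebibliography}{GHLPY26}\small
\bibitem[Alm26]{Alm26} J. Alman. Superlogarithmic-rank matrix rigidity for the Walsh--Hadamard transform. Preprint, 2026. Cited from memory; not used in any proof.
\bibitem[APY09]{APY09} N. Alon, R. Panigrahy and S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. In \emph{APPROX-RANDOM}, 2009.
\bibitem[BL13]{BL13} K. Bringmann and K. G. Larsen. Succinct sampling from discrete distributions. In \emph{STOC}, 2013.
\bibitem[CKL18]{CKL18} D. Chakraborty, L. Kamma and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In \emph{STOC}, 2018. arXiv:1711.04467.
\bibitem[DOS17]{DOS17} A. De, R. O'Donnell and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. In \emph{STOC}, 2017.
\bibitem[Fri93]{Fri93} J. Friedman. A note on matrix rigidity. \emph{Combinatorica}, 1993.
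\bibitem[GHLPY26]{GHLPY26} S. Garg, S. He, Y. Li, P. A. Papakonstantinou and X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.
\bibitem[GM07]{GM07} A. G\'al and P. B. Miltersen. The cell probe complexity of succinct data structures. \emph{Theoretical Computer Science}, 2007.
\bibitem[GRW18]{GRW18} A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem[HKNS15]{HKNS15} M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{STOC}, 2015.
\bibitem[KPI25]{KPI25} O. Korten, T. Pitassi and R. Impagliazzo. Stronger cell probe lower bounds via local PRGs. In \emph{FOCS}, 2025.
\bibitem[Lar12]{Lar12} K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In \emph{FOCS}, 2012.
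\bibitem[LW17]{LW17} K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In \emph{SODA}, 2017.
\bibitem[LWY18]{LWY18} K. G. Larsen, O. Weinstein and H. Yu. Crossing the logarithmic barrier for dynamic Boolean data structure lower bounds. In \emph{STOC}, 2018.
\bibitem[MN14]{MN14} M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. \emph{IEEE Transactions on Information Theory}, 2014.
\bibitem[NN93]{NN93} J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 1993.
\bibitem[NP17]{NP17} F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{STOC}, 2017.
\bibitem[NR20]{NR20} S. Natarajan Ramamoorthy and C. Rashtchian. Equivalence of systematic linear data structures and matrix rigidity. In \emph{ITCS}, 2020. arXiv:1910.11921.
\bibitem[Sie04]{Sie04} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 2004.
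\bibitem[SSS97]{SSS97} M. A. Shokrollahi, D. A. Spielman and V. Stemann. A remark on matrix rigidity. \emph{Information Processing Letters}, 1997.
\bibitem[YCTC17]{YCTC17} Q. Yan, M. Cheng, X. Tang and Q. Chen. On the placement delivery array design for centralized coded caching scheme. \emph{IEEE Transactions on Information Theory}, 2017.
\end{thebibliography}
\end{document}
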